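# The Price of Remembering Only the Belief: Worst-Case Limits of Safe Belief-Dependent Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust planner that is still identifying its environment can let its ambiguity set depend on its Bayesian belief. RATTL, introduced by Ganguly and Křetínský, does this with a Wasserstein ball whose radius is proportional to the belief entropy. We determine how far the idea can be taken when the set must be *safe*, that is, contain the true transition law throughout an episode with probability $1-\delta$. We consider $K$ equally likely environments, bounded rewards, likelihood ratios and value spans, and geometric episodes of mean length $W$. The *price* is the amount by which the robust value falls below the optimal value of the worst environment. For fixed $K$, small $\delta$ and large $W$, the best safe belief-dependent set, of any shape, has worst-case price
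$$\Theta\big(\min\{W,\sqrt{W/\delta^{K-1}}\}\big).$$
If the set may also use the history, the price is $\Theta(\min\{W,\sqrt{W\ln(1/\delta)}\})$. So although the belief is sufficient for inference, restricting caution to depend on it has a cost whose exponent grows with every additional environment. In a two-environment example, every radius proportional to an entropy either violates safety for small $\delta$ or has price linear in $W$.

## 1 The Problem: An Adversary That Also Chooses the Evidence

Picture a vehicle that does not yet know which of several road conditions it faces. It plans against every condition that is still plausible, expecting the list to shorten as data arrive. Inside its plan, however, the data come from the adversary it is planning against. That adversary can produce the observations that keep the list long. The vehicle may then refuse a route because of a confusion that no real road would sustain.

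RATTL [Ganguly and Křetínský, 2026a] contains this loop. The belief sets the adversary's budget, and the adversary's transition updates the belief. Its Safety Sandwich places the robust value below a full-information ceiling, and its convergence theorem concerns the gap along trajectories of the *true* environment. Neither result says how large the gap must be while planning.

One could try to reduce it with another entropy, as that paper suggests, or with another metric or another shape of set. We bound all these changes at once, and the bound is attained (Table 1).

| The ambiguity set is | Worst-case price at safety level $\delta$ | Width of the sandwich (2) at the best $\delta$ |
|---|---|---|
| a total-variation ball of radius $\beta\cdot$entropy | $W$ | $W$ |
| the best function of state, action and belief | $\min\{W,\sqrt{W/\delta^{K-1}}\}$ | $W^{K/(K+1)}$ |
| the best function of the history | $\min\{W,\sqrt{W\ln(1/\delta)}\}$ | $\sqrt{W\ln W}$ |

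*Table 1: Exact orders under Assumptions 1–2, for fixed $K$ and large $W$. The middle column is for small $\delta$. The first row is for $K=2$.*

**Contributions.** (i) We construct a model on which every safe belief-dependent rule pays the price in the second row (Theorem 1). (ii) We show that a posterior threshold matches it, by bounding how long an adversary confined to plausible types can delay learning (Theorem 2). (iii) We find the optimal price for rules with memory (Theorem 3). (iv) We give a small example in which the entropy ball has linear price, while a set that covers the true law at exactly the same beliefs has price below 26 (§4).

## 2 Safe Ambiguity Sets and Their Price

**Setting.** A *model* has finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[-1,1]$, an initial state distribution, and a kernel $P_z(\cdot\mid s,a)$ for each type $z\in\{1,\dots,K\}$, where $K\ge2$. The belief $b_t$ starts uniform and follows Bayes' rule. Its value after a transition of probability zero will play no role.

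After each step the episode ends independently with probability $1/W$, where $W\ge2$. Put $\gamma=1-1/W$. The episode length $\tau$ satisfies $\Pr(\tau>t)=\gamma^t$, and the expected total reward is $\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s_t,a_t)$. We regard all processes as continuing after $\tau$.

Write $V_z^\pi$ for the value of policy $\pi$ under type $z$. Write $V_{\rm BR}(s,z)$ for the optimal value from $s$ when $z$ is known, and $V_{\rm BR}(z)$ for its average over the initial state.

**Definition 1 (Ambiguity rule).** A *rule* $\mathcal U$ assigns to each history ending in $(s_t,a_t)$ a compact convex set $\mathcal U_t$ of next-state laws. This set must contain at least one mixture of the laws $P_z(\cdot\mid s_t,a_t)$. The rule is *belief-dependent* if $\mathcal U_t$ is a function of $(s_t,a_t,b_t)$. Its robust value is
$$V^{\mathcal U}=\sup_\pi\ \inf_{Q_t\in\mathcal U_t}\ \mathbb E\sum_{t<\tau}r(s_t,a_t),$$
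where $s_{t+1}\sim Q_t$ and both players may use the history.

Convexity costs nothing, since the adversary can randomize. A rule may be tailored to the model, to $W$ and to the safety level.

RATTL is the belief-dependent rule given by the Wasserstein ball of radius $\beta\mathcal H(b)$ around $\bar P_b=\sum_zb(z)P_z$, where $\mathcal H$ is Shannon entropy. In its original form the ball can also alter the termination probability. Removing that freedom rescales $\beta$ by $1/\gamma$ and can only raise the robust value, so our lower bounds apply to the original form too.

**Definition 2 (Safety and price).** For $\delta\in(0,1)$, a rule is *$\delta$-safe* if, for every type $z$ and policy $\pi$,
$$\Pr{}_z^\pi\big(P_z(\cdot\mid s_t,a_t)\notin\mathcal U_t\text{ for some }t<\tau\big)\le\delta .$$
Its *price* is
$$\operatorname{price}(\mathcal U)=\min_zV_{\rm BR}(z)-V^{\mathcal U}\ \le\ 2W.\tag{1}$$

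**What safety certifies.** A $\delta$-safe rule brackets the reward that can really be guaranteed:
$$V^{\mathcal U}-2\delta W\ \le\ \sup_\pi\min_zV_z^\pi\ \le\ \min_zV_{\rm BR}(z).\tag{2}$$
The right inequality is immediate. For the left one, fix $\pi$ and $z$, and let the adversary play $P_z$ for as long as it is allowed to. The play can be coupled with the real one until the first failure. A failure occurs before $\tau$ with probability at most $\delta$, and the expected remaining rewards then differ by at most $2W$.

The width of (2) is $\operatorname{price}(\mathcal U)+2\delta W$.

**Assumptions.** Two conditions keep the individual environments well behaved.

**Assumption 1 (Bounded evidence).** $P_z(s'\mid s,a)\le2P_{z'}(s'\mid s,a)$ for all $z,z',s,a,s'$.

**Assumption 2 (Bounded span).** $|V_{\rm BR}(s,z)-V_{\rm BR}(s',z)|\le4$ for all $s,s',z$.

The first says that no single observation is decisive. The second says that no single transition has a large lasting effect on reward.

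## 3 Theoretical Limits and Guarantees

**Theorem 1 (Lower bound for belief-dependent rules).** *Let $\delta\le2^{-2K-22}$ and $W\ge2^{20(K-1)}$. There is a model with $K$ distinct types and one action that satisfies Assumptions 1–2 and has $V_{\rm BR}(z)=0$ for all $z$, in which every $\delta$-safe belief-dependent rule satisfies*
$$\operatorname{price}(\mathcal U)\ \ge\ 2^{-K-5}\min\left\{W,\ \sqrt{\frac{W}{(4^{K+1}\delta)^{K-1}}}\right\}.$$

*Proof sketch.* The state walks on a tree that runs an elimination tournament among the types. Each root-to-leaf path has $K-1$ corridors, and each corridor lowers the belief in one type to order $\delta$. Under that type the walk drifts back toward the root, and safety forces the rule to offer this drift along the whole corridor.

A real environment has only one type, and the walk soon escapes along a path where that type wins. The adversary uses a different type in each corridor, so $K-1$ barriers of size about $1/\delta$ multiply. While the walk is trapped, the adversary collects on side bets that are fair under every real type. Appendix A gives the full proof. ∎

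In this model the price can become lost reward. An agent offered any sure payment between $V^{\mathcal U}$ and $0$ in place of the task will accept it, and is then worse off under every type. The next result shows that no model satisfying the assumptions is substantially harder.

**Theorem 2 (A threshold is optimal).** *Under Assumptions 1–2, the belief-dependent rule*
$$\mathcal U_t=\operatorname{conv}\{P_z(\cdot\mid s_t,a_t):b_t(z)>\delta/(4K)\}$$
*is $\delta$-safe and has price at most $120K\sqrt{W(8eK/\delta)^{K-1}}$.*

*Proof sketch.* Let $D_t$ be the total-variation diameter of $\mathcal U_t$. The main step is to bound $\mathbb E\sum_tD_t^2$ against every adversary. Entropy cannot serve as a potential, because the adversary can make it drift upward.

We use the product of the odds of the leading type against each of its $K-1$ rivals, with each factor capped at order $K/\delta$. A convex function of this product gains at least $D_t^2/40$ per step in expectation, whichever plausible type is played. The cap bounds the total gain, and Cauchy–Schwarz turns this into a bound on the price. Appendix B gives the full proof. ∎

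The adversary's long runs are very unlikely under every type. The belief cannot detect this, since it records only relative likelihoods. A rule with memory can.

**Definition 3 (Metered rule).** Let $L=\ln(2K/\delta)$. Let $C_t$ be the set of types whose belief has exceeded $\delta/(2K)$ at all times up to $t$. Use
$$\mathcal U_t=\operatorname{conv}\{P_z(\cdot\mid s_t,a_t):z\in C_t\},$$
with total-variation diameter $D_t$, until the first time $T$ at which $C_T=\varnothing$ or $\sum_{t<T}D_t^2>8KL$. From time $T$ on, use only the kernel of the type $\min C_{T-1}$.

**Theorem 3 (Rules with memory).**

*(a) Under Assumption 2, the metered rule is $\delta$-safe and has price at most $4K+12\sqrt{KW\ln(2K/\delta)}$.*

*(b) For $\delta\le2^{-24}$ and all $K,W\ge2$, there is a model satisfying Assumptions 1–2 in which every $\delta$-safe rule has price at least $\frac1{22}\min\{W,\sqrt{W\ln(1/\delta)}\}$.*

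*Proof sketch.* Under a real type, each rival is discarded after contributing $O(L)$ to the meter, with high probability. The meter therefore rarely trips in reality, yet it limits every adversary. Part (b) is a change-of-measure argument for nearly fair coins. Appendix C gives the full proof. ∎

Let $\mathcal P_{\rm bel}(W,\delta)$ be the supremum, over $K$-type models satisfying Assumptions 1–2, of the infimum price of a $\delta$-safe belief-dependent rule. Define $\mathcal P_{\rm all}$ in the same way with all $\delta$-safe rules.

**Corollary 1 (The narrowest sandwich).** *For $\delta$ and $W$ as in Theorem 1, with constants depending only on $K$,*
$$\mathcal P_{\rm bel}\asymp\min\{W,\sqrt{W/\delta^{K-1}}\},\qquad \mathcal P_{\rm all}\asymp\min\{W,\sqrt{W\ln(1/\delta)}\}.$$
*For fixed $K$ and $W\to\infty$,*
$$\inf_{0<\delta<1}(\mathcal P_{\rm bel}+2\delta W)\asymp W^{K/(K+1)},\qquad \inf_{0<\delta<1}(\mathcal P_{\rm all}+2\delta W)\asymp\sqrt{W\ln W}.$$

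*Proof.* The first line combines Theorems 1–3 with (1). For the upper bounds in the second line, take $\delta=W^{-1/(K+1)}$ and $\delta=1/W$ respectively.

For the lower bounds, a model with zero rewards shows that both worst-case prices are nonnegative. Split the range of $\delta$ at $W^{-1/(K+1)}$ and at $W^{-1/4}$ respectively. Above the split the term $2\delta W$ suffices, and below it the first line does. ∎

**Remark 1 (Why bounded evidence).** Without Assumption 1, two types already force a linear price. Take states $A,B,G$ and start at $A$. State $G$ is absorbing with reward 1, and the other rewards are 0. Type 1 moves from $A$ to $B$ or $G$ with equal probability, and from $B$ to $A$ surely. Type 2 is the same with $A$ and $B$ exchanged. Both types reach $G$ in at most 4 expected steps from any state, so Assumption 2 holds and $V_{\rm BR}(z)\ge W-4$.

The belief is $(\frac12,\frac12)$ at every visit to $A$ and $(\frac13,\frac23)$ at every visit to $B$. For $\delta<1/4$, safety at times 0 and 1 forces a belief-dependent rule to allow type 2 at $A$ and type 1 at $B$. The adversary then avoids $G$ forever, and the price is at least $W-4$. Theorem 3(a) still applies to this model.

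## 4 Worked Example: The Side Bet

In the *Side Bet*, the state is a pair $(\sigma,y)$. The sign $\sigma\in\{\pm1\}$ is a bet on the next toss of a coin. The reward $y$ is the payoff of the previous bet, initially 0. The coin shows $\eta\in\{\pm1\}$, and the next state is $(\sigma',\sigma\eta)$. All the signs $\sigma$ are independent and fair. There is one action, and the type is the mean of the coin.

Since the bets are random, every type has value 0. Values from individual states lie in $[-2,2]$, so Assumption 2 holds.

Take two types, $+$ and $-$, with means $\pm1/3$. Assumption 1 then holds too. If the tosses so far sum to $k$, the belief $b^k$ gives type $+$ weight $2^k/(1+2^k)$. We use the 0–1 ground metric, for which the Wasserstein distance is total variation. Then $\operatorname{TV}(P_-,\bar P_b)=b(+)/3$.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Entropy $\mathcal H(b^k)$ | 0.693 | 0.637 | 0.500 | 0.349 | 0.224 |
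| Radius needed to cover type $-$ | 0.167 | 0.222 | 0.267 | 0.296 | 0.314 |

*Table 2: The entropy ball at $\beta=1$. Near $k=0$ it is much larger than coverage requires.*

**Proposition 1 (Same coverage, different price).** *In this model, RATTL with $\beta=1$ is $\frac1{16}$-safe and has price at least $(W-1)/2$. The convex hull of the type kernels lying in its ball is equally safe and has price below 26.*

*Proof.* The ball covers type $-$ exactly when $k\le3$. For $k\ge0$ this follows from Table 2 and monotonicity. For $k<0$ it follows from $\mathcal H(b)\ge b(+)\ln2$. Under type $-$, the sum ever reaches 4 with probability $2^{-4}$. Type $+$ is symmetric, so both rules are $\frac1{16}$-safe.

At $k=0$, forcing a toss costs $1/2<0.693$, so RATTL's adversary can make the agent lose the bet. At $|k|=1$, forcing a return to 0 costs $5/9<0.636$. Alternating these moves gives reward $-1$ at odd times and mean reward 0 at even times. The total is $-\gamma/(1-\gamma^2)\le-(W-1)/2$.

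Under the hull rule, a bet loses at most $1/3$ in expectation when $|k|\le3$, and is fair otherwise. Put $w(0)=77$, $w(1)=76$, $w(2)=71$ and $w(d)=58\cdot2^{3-d}$ for $d\ge3$. When $1\le|k|\le3$, the sum moves toward 0 with probability at most $2/3$. When $|k|\ge4$, it does so with probability $1/3$.

Substitution shows that $w(|k|)$ has drift at most $-1$ for $|k|\le3$ and drift 0 elsewhere. Hence at most 77 steps are spent in $|k|\le3$ on average, and the price is at most $77/3$. ∎

Retuning $\beta$, or using a Rényi or Tsallis entropy of positive order, does not give both high safety and a low price.

**Proposition 2 (Scaled radii).** *Let $\varphi\ge0$ be positive at interior beliefs and tend to 0 at point masses. There is $\delta_\varphi>0$ with the following property. For all $W\ge2$ and $\beta\ge0$, if the ball of radius $\beta\varphi(b)$ around $\bar P_b$ is $\delta_\varphi$-safe in this model, then its price is at least $W-1$.*

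*Proof.* Let $\beta_0=1/\min_{|i|\le1}\varphi(b^i)$, and choose $k>0$ with $\beta_0\varphi(b^k)<1/6$. If $\beta<\beta_0$, type $-$ is not covered at $b^k$. Under that type the episode reaches $b^k$ with probability at least $(\gamma/3)^k\ge6^{-k}$. So safety at level $\delta_\varphi=6^{-k}/2$ forces $\beta\ge\beta_0$.

At sums $-1,0,1$ the adversary can then choose the next state freely. It alternates the bets and makes every toss oppose the bet. The sum stays in this range, and every reward after time 0 is $-1$. ∎

## 5 Related Work

The closest work is RATTL and its companion paper [Ganguly and Křetínský, 2026a,b]. They introduce the entropy radius, the Safety Sandwich and the question of alternative radii. Our coverage requirement is an addition to their framework. Our bounds concern planning from the prior and do not conflict with convergence along a true trajectory.

Robust dynamic programming with rectangular sets goes back to Iyengar [2005] and Nilim and El Ghaoui [2005]. Rectangularity is known to be conservative [Wiesemann et al., 2013]. Mannor et al. [2012] reduce this conservatism by tracking a budget of deviations in the state. Our meter uses that idea with a budget set by statistical considerations.

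Epstein and Schneider [2007] retain models by a likelihood-ratio test inside a recursive worst case, and the rule of Theorem 2 is of this kind. Bielecki et al. [2019] update confidence regions inside the Bellman equation. Their regions depend on time, so Theorem 1 does not cover them. Choi and Li [2025] prune types permanently by a posterior threshold and derive a value guarantee from coverage, with the sets frozen during each planning call. Song et al. [2026] bound regret and robustness cost for posterior-quantile planners, also holding the posterior fixed in the backup.

Our tools include Doob's [1957] $h$-transform, Ville's [1939] inequality, the Gibbs variational identity, and square-root likelihood martingales as used in Bayesian consistency [Walker, 2004]. Span conditions are standard in regret analysis [Bartlett and Tewari, 2009]. We are not aware of an earlier lower bound over all safe belief-dependent sets, or of the exponent $K-1$ in either direction.

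## 6 Limitations, Future Work, and Conclusion

**Limitations.** (a) The bounds match in $W$ and $\delta$ for fixed $K$. The constants in $K$ do not match, and the thresholds in Theorem 1 are not optimized. (b) The hard models depend on $W$ and $\delta$, and a particular model can be much easier. (c) Safety means coverage. Corollary 1 optimizes the certificate (2) and says nothing about certificates obtained in other ways. (d) The true environment is assumed to be one of the $K$ types.

**Future work.** It remains open how the exponent falls as memory is added a bit at a time, and how much a clock alone achieves. It would also be useful to know the exponent when observations are i.i.d. under each type.

**Conclusion.** Under our assumptions, no choice of entropy, metric or shape takes a safe belief-dependent set below worst-case price of order $\min\{W,\sqrt{W/\delta^{K-1}}\}$. A posterior threshold attains this order. Keeping a list of discarded types and one running sum replaces $\delta^{-(K-1)}$ by $\ln(1/\delta)$, which is optimal.

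## Appendix A: Full Proof of Theorem 1

**Parameters.** Put
$$G=\min\{1/(4^{K+1}\delta),\ W^{1/(K-1)}\}\ge2^{20},\qquad X=G^{K-1}\le W,$$
$$m=\lceil2^{K+2}\sqrt{W/X}\,\rceil,\qquad\epsilon=\frac1m,\qquad\lambda=\frac{1+\epsilon}{1-\epsilon},\qquad\kappa=2^{1-K}.$$
Let $n$ be the largest integer with $\lambda^n\le G$, and let $N=(K-1)n$. Then
$$2^{K+2}\le m\le2^{K+3}\sqrt{W/X},\qquad e^2\le\lambda^m\le8,\qquad\lambda^n>G/2.$$
In particular $2m\le n\le\frac m2\ln G$. We need three further inequalities:
$$2Nm\le W,\qquad W\le m^2\lambda^{N-2m},\qquad\kappa^2\lambda^{-n}/8>\delta.\tag{3}$$
The first follows from $2Nm\le m^2\ln X\le2^{2K+6}W/\sqrt X$ and $\sqrt X\ge2^{10(K-1)}$. The second follows from $m^2\lambda^{N-2m}\ge2^{2K+4}(W/X)\,2^{1-K}X/64$. The third follows from $\lambda^{-n}\ge4^{K+1}\delta$.

**The tree.** Junctions are labelled by intervals of types, and the root $o$ has label $[1,K]$. A junction $[i,j]$ with $i<j$ has two outgoing *corridors*, each a path of $n$ edges. One *drops* type $i$ and ends in a new junction $[i+1,j]$. The other drops $j$ and ends in a new junction $[i,j-1]$. A corridor includes its lower endpoint but not its upper one.

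There are $1/\kappa$ leaves, all at depth $N$. Each is labelled by one type, and every type occurs. Let $d(v)$ be the depth of $v$. Put $x(v)=-d(v)$ on one side of the root and $x(v)=d(v)$ on the other.

The *reference walk* $R$ moves from the root to a uniformly chosen child. From any other non-leaf vertex it moves to the parent with probability $(1-\epsilon)/2$, and otherwise to a uniformly chosen child. Leaves are absorbing.

**The types.** Let $u_z(v)$ be the fraction of leaves at or below $v$ that have label $z$. It is either 0 or at least $\kappa$. Define
$$h_z(o)=u_z(o),\qquad h_z(c)=\lambda^{-1}h_z(v)+(1-\lambda^{-1})u_z(c)\quad\text{for each child }c\text{ of }v.\tag{4}$$
Then $h_z>0$ and $\sum_zh_z=1$. Also, $h_z(v)$ is a convex combination of the values of $u_z$ on the path from $o$ to $v$. Therefore
$$u_z(v)>0\ \Longrightarrow\ h_z(v)\ge\kappa.\tag{5}$$

Each $h_z$ is harmonic for $R$. At a non-root, non-leaf vertex $v$, its average over the children is $\lambda^{-1}h_z(v)+(1-\lambda^{-1})u_z(v)$. Its value at the parent is $\lambda h_z(v)-(\lambda-1)u_z(v)$. Weighting these by $\lambda/(1+\lambda)$ and $1/(1+\lambda)$ gives $h_z(v)$. At the root the average over the children is $u_z(o)=h_z(o)$, and at leaves there is nothing to check.

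Hence
$$P_z(v'\mid v)=R(v'\mid v)\,h_z(v')/h_z(v)$$
is a transition kernel. A path from $o$ to $v$ has likelihood ratio $h_z(v)/h_z(o)$ with respect to $R$.

For a child $c$ of $v$, (4) and (5) give
$$\frac{\lambda h_z(c)}{h_z(v)}=1+(\lambda-1)\frac{u_z(c)}{h_z(v)}\in\Big[1,\ 1+\frac{2^K}{m-1}\Big]\subseteq[1,2].\tag{6}$$
This proves Assumption 1 for both directions of every edge. It also shows that types $i<j$ have different kernels at a junction $[i,j]$.

If $v$ is a non-leaf vertex in a corridor that drops $z$, then $u_z(v)=0$. By (6), and by (5) at the top of the corridor,
$$P_z(\text{parent}\mid v)=\frac{1+\epsilon}2,\qquad h_z(v)\ge\kappa\lambda^{-n}.\tag{7}$$

**The rewards.** A state is a triple $(v,\sigma,y)$ with reward $y$. The vertex moves according to $P_z$, the new payoff is $y'=\sigma\,(x(v')-x(v))$, and $\sigma'$ is a fresh fair sign. Initially $v=o$, $y=0$ and $\sigma$ is fair. We keep only reachable states.

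Under a fixed type, the signs are independent of the walk. So $V_{\rm BR}(z)=0$. From a given state only the first two rewards can have nonzero mean, which gives Assumption 2. The signs do not affect likelihood ratios, so Assumption 1 is preserved.

The belief at $(v,\sigma,y)$ is proportional to $(h_z(v)/h_z(o))_z$, whatever the history. A belief-dependent rule therefore offers the same set at every visit to a state.

**Lemma 1 (Forced coverage).** *If $v$ is not a leaf and $h_z(v)\ge\kappa\lambda^{-n}$, then a $\delta$-safe belief-dependent rule contains the kernel of type $z$ at every state $(v,\sigma,y)$.*

*Proof.* It suffices to show that type $z$ visits the state before $\tau$ with probability greater than $\delta$.

Let $v\ne o$, and let $T$ be the first time the walk has depth $d(v)$. Under $R$ the depth has drift at least $\epsilon$ before absorption, so $\mathbb ET\le Nm$. By (3),
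$$\Pr(T<\tau)=\mathbb E\gamma^T\ge1-Nm/W\ge\tfrac12 .$$
Given $T$, the vertex $v_T$ is uniform among at most $1/\kappa$ vertices. The pair $(\sigma_T,y_T)$ is uniform on $\{\pm1\}^2$, independently of the walk. So the event that $T<\tau$ and $s_T=(v,\sigma,y)$ has probability at least $\kappa/8$ under $R$.

Passing to type $z$ multiplies this probability by $h_z(v)/h_z(o)\ge\kappa\lambda^{-n}$. By (3), the result exceeds $\delta$.

Finally, each root state is visited before $\tau$, at time 0 or time 2, with probability at least $\gamma^2(1-\epsilon)/8>\delta$. ∎

**The adversary.** Fix a $\delta$-safe belief-dependent rule. The adversary plays as follows.

- *At depths $d<m$, it gives the step of $x$ mean $-\sigma\epsilon$.* Here $h_z(v)\ge\kappa\lambda^{-m}$ for all $z$, so Lemma 1 makes every mixture of types available. Away from the root, the dropped type has inward drift $\epsilon$, and the mixture $\sum_zh_z(v)P_z=R$ has outward drift $\epsilon$. At the root, types 1 and $K$ have opposite drifts of size $1-1/\lambda\ge\epsilon$, so suitable mixtures exist there too.
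- *At depths $m\le d<N$, it plays the type dropped in the current corridor.* By (7) and Lemma 1, this is allowed and has inward drift $\epsilon$.
- *At leaves, it plays the kernel common to all types.* Definition 1 allows this.

Conditionally on the current vertex, $\sigma$ is fair. At depths below $m$, the next payoff therefore has mean $-\epsilon$ and $x$ takes a fair step. At all other depths the next payoff has mean 0.

**The loss.** Define $f(0)=0$ and $f(d+1)-f(d)=\phi_d$, where
$$\phi_d=\begin{cases}\dfrac{(2d+1)\epsilon}2,&d\le m-1,\\[2mm] \dfrac12+\dfrac{1+\epsilon}2\lambda^{d-m},&d\ge m-1.\end{cases}$$
The two formulas agree at $d=m-1$.

For $d\le m$ we have $f(d)=\epsilon d^2/2$. So $f(d(v_t))$ has drift $\epsilon/2$ at depths below $m$. At depths $m\le d<N$ its drift is
$$\tfrac{1-\epsilon}2\phi_d-\tfrac{1+\epsilon}2\phi_{d-1}=-\epsilon/2 .$$
Put $f_t=\mathbb Ef(d(v_t))$ and $p_t=\Pr(d(v_t)=N)$. We have shown that
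$$\mathbb Ey_{t+1}=-\tfrac\epsilon2(1-p_t)+f_t-f_{t+1}.\tag{8}$$

The last $m$ increments of $f$, together with (3), give $f(N)\ge\frac m2\lambda^{N-2m}\ge\epsilon W/2$. Since $f_0=0$ and $f\ge0$,
$$\sum_t\gamma^t(f_t-f_{t+1})=-\frac1{\gamma W}\sum_t\gamma^tf_t\le-\frac\epsilon2\sum_t\gamma^tp_t .$$
Multiplying (8) by $\gamma^{t+1}$ and summing gives $V^{\mathcal U}\le-\gamma\epsilon W/2$. Hence
$$\operatorname{price}(\mathcal U)\ge\frac W{4m}\ge2^{-K-5}\sqrt{WX},$$
which is the stated bound. ∎

## Appendix B: Full Proof of Theorem 2

We omit the arguments $(s_t,a_t)$ of kernels. We use Pinsker's inequality, $\operatorname{TV}^2\le\operatorname{KL}/2$. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$.

Put $\theta=\delta/(4K)$ and $C(b)=\{z:b(z)>\theta\}$.

**Safety.** Under type $z$, the process $1/(Kb_t(z))$ is a nonnegative supermartingale started at 1. So $z$ ever leaves $C(b_t)$ with probability at most $K\theta\le\delta$.

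**Lemma 2 (Total confusion).** *Under Assumption 1, for the threshold rule, every policy and every adversary satisfy*
$$\mathbb E\sum_{t\ge0}D_t^2\le40\,(8eK/\delta)^{K-1}.$$

*Proof.* Let $g(x)=-\ln x$ for $x\ge\theta/2$, and extend $g$ to $[0,\theta/2]$ by its tangent line. Then $g$ is convex, decreasing and at most $\ln(2e/\theta)$. Define
$$\Phi_\ell(b)=\exp\sum_zg\big(b(z)/b(\ell)\big),\qquad\Phi(b)=\max_\ell\Phi_\ell(b),\qquad F(x)=x-\ln(1+x).$$
Since $g$ is decreasing, the maximum is attained at a most probable type. Since $g(1)=0$,
$$1\le\Phi\le(2e/\theta)^{K-1}.$$
We claim that, for every $Q\in\mathcal U_t$, the next belief $b'$ satisfies
$$\mathbb E_QF(\Phi(b'))-F(\Phi(b_t))\ge D_t^2/40.\tag{9}$$
Summing (9) proves the lemma, because $0\le F(\Phi)\le\Phi$.

Write $b=b_t$ and $C=C(b)$. The left side of (9) is affine in $Q$, so we may assume that $Q=P_w$ with $w\in C$. Let $\ell$ be a most probable type under $b$. Put $P=P_\ell$ and $Y=\Phi_\ell(b')/\Phi_\ell(b)$.

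*Step 1: the mean of $Y$.* The update multiplies $b(z)/b(\ell)$ by $P_z/P$, which has $P$-mean 1.

For $z\in C$, Assumption 1 keeps this ratio of beliefs above $\theta/2$. The corresponding term of $\ln Y$ is then $\ln(P/P_z)$. For $z\notin C$, the term has nonnegative $P$-mean by Jensen's inequality. Thus
$$\mathbb E_P\ln Y\ge\sum_{z\in C}\operatorname{KL}(P\|P_z).$$
Let $\mu=\mathbb E_QY$ and $\tilde Q=QY/\mu$. The identity
$$\operatorname{KL}(P\|\tilde Q)=\operatorname{KL}(P\|Q)-\mathbb E_P\ln Y+\ln\mu$$
gives
$$\ln\mu\ \ge\ \operatorname{KL}(P\|\tilde Q)+\sum_{z\in C\setminus\{w\}}\operatorname{KL}(P\|P_z)\ \ge\ 0.\tag{10}$$

*Step 2: the drift.* Write $\Phi=\Phi(b)$ and $\alpha=\Phi/(1+\Phi)\in[\frac12,1)$. The function $F$ is increasing on $[0,\infty)$, and $\Phi(b')\ge\Phi Y$. So
$$F(\Phi(b'))-F(\Phi)\ \ge\ F(\Phi Y)-F(\Phi)=(\Phi-\alpha)(Y-1)+F\big(\alpha(Y-1)\big).$$
We have $\Phi-\alpha\ge1/2$ and $\mu\ge1$. Also $F\ge0$ on $(-1,\infty)$, and $F(x)\ge x^2/2$ on $(-1,0]$. The left side of (9) is therefore at least
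$$\Gamma=\tfrac12(\mu-1)+\tfrac18\mathbb E_Q\big[(1-Y)_+^2\big].$$

*Step 3: the diameter.* Since $\ln\mu\le2\Gamma$, (10) and Pinsker's inequality put $\tilde Q$ and each $P_z$ with $z\in C\setminus\{w\}$ within total variation $\sqrt\Gamma$ of $P$. Moreover,
$$\operatorname{TV}(Q,\tilde Q)=\mathbb E_Q(1-Y/\mu)_+\le(1-1/\mu)+\mathbb E_Q(1-Y)_+\le\sqrt{2\Gamma}+\sqrt{8\Gamma},$$
where we used $1-1/\mu\le\min\{1,2\Gamma\}$. The triangle inequality gives $D_t\le(2+3\sqrt2)\sqrt\Gamma$. As $(2+3\sqrt2)^2<40$, this proves (9). ∎

**Lemma 3 (Following one type).** *Suppose Assumption 2 holds, and let $\mathcal U$ be any rule, with diameters $D_t$. Let $j_t$ be a type determined by the history up to $s_t$, such that $P_{j_t}\in\mathcal U_t$ for every action. Let the agent play an optimal action for $j_t$. Then*
$$\operatorname{price}(\mathcal U)\le4+4\sup_{\rm adversary}\sum_t\gamma^t\big(\mathbb ED_t+\Pr(j_{t+1}\ne j_t)\big).$$

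*Proof.* Write $V_{\rm BR}(s,z)=M_z+\xi_z(s)$ with $M_z=\max_sV_{\rm BR}(s,z)$, so that $\xi_z\in[-4,0]$. For $j=j_t$, the Bellman equation reads
$$r(s_t,a_t)=M_j/W+\xi_j(s_t)-\gamma\,\mathbb E_{P_j}\xi_j(s_{t+1}).$$
Replacing $P_j$ by $Q_t$ changes the expectation by at most $4D_t$. Replacing $\xi_{j_t}(s_{t+1})$ by $\xi_{j_{t+1}}(s_{t+1})$ costs at most 4 when the type changes.

Take expectations, multiply by $\gamma^t$ and sum. The terms in $\xi$ telescope to $\mathbb E\xi_{j_0}(s_0)\ge-4$. The terms $M_{j_t}/W$ contribute at least $\min_zV_{\rm BR}(z)$. ∎

**Counting switches.** Start with $j_0=1$. Keep the current type until another has more than twice its belief, and then switch to a most probable type. Thus
$$\rho_t=\max_zb_t(z)/b_t(j_t)\in[1,2].$$
In particular $b_t(j_t)\ge1/(2K)>\theta$, so Lemma 3 applies.

Let $\rho_t'=\max_zb_{t+1}(z)/b_{t+1}(j_t)$. A type outside $C(b_t)$ contributes at most $4K\theta<1$ to this maximum. Hence
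$$\rho'_t-\rho_t\le2\sum_{z\in C(b_t)}\Big(\frac{P_z(s_{t+1})}{P_{j_t}(s_{t+1})}-1\Big)_+ .$$
Since $Q_t\le2P_{j_t}$, the right side has conditional mean at most $4KD_t$.

We also have $\mathbf 1\{j_{t+1}\ne j_t\}\le\rho_t'-\rho_{t+1}$. Finally, $\sum_t\gamma^t(\rho_t-\rho_{t+1})\le0$, because $\rho_0=1\le\rho_t$. Together these give
$$\sum_t\gamma^t\Pr(j_{t+1}\ne j_t)\le4K\sum_t\gamma^t\mathbb ED_t .$$

By Cauchy–Schwarz, $\sum_t\gamma^t\mathbb ED_t\le(W\,\mathbb E\sum_tD_t^2)^{1/2}$. Lemmas 2 and 3 now yield
$$\operatorname{price}(\mathcal U)\le4+4(4K+1)\sqrt{40W(8eK/\delta)^{K-1}}\le120K\sqrt{W(8eK/\delta)^{K-1}}.\qquad∎$$

## Appendix C: Full Proof of Theorem 3

**(a) Safety.** Let $z^*$ be the true type. As in Appendix B, it is ever discarded with probability at most $\delta/2$.

For $z\ne z^*$, put $d_t(z)=\operatorname{TV}(P_z,P_{z^*})$ at $(s_t,a_t)$. The standard inequality $\sum_s\sqrt{P(s)Q(s)}\le\sqrt{1-\operatorname{TV}(P,Q)^2}$ shows that
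$$\sqrt{b_t(z)/b_t(z^*)}\ \exp\Big(\tfrac12\sum_{i<t}d_i(z)^2\Big)$$
is a supermartingale started at 1. It stays below $e^L$ except with probability $\delta/(2K)$. So, with probability at least $1-\delta$, type $z^*$ is never discarded and all $K-1$ supermartingales stay below $e^L$.

On this event, $z\in C_t$ implies $b_t(z)/b_t(z^*)>e^{-L}$, and hence $\sum_{i\le t}d_i(z)^2\le3L+1\le4L$. Since $D_t^2\le2\sum_{z\in C_t\setminus\{z^*\}}d_t(z)^2$, we obtain $\sum_tD_t^2\le8(K-1)L$. Thus $T=\infty$, and the true kernel is always covered.

**(a) Price.** Apply Lemma 3 with $j_t=\min C_t$ before $T$ and $j_t=\min C_{T-1}$ from $T$ on. There are at most $K-1$ switches. On every path, $\sum_tD_t^2\le8KL+1\le9KL$. By Cauchy–Schwarz, the price is at most $4K+12\sqrt{KWL}$.

**(b) Lower bound.** Use the Side Bet of §4 with $K$ coin means equally spaced from $-\epsilon$ to $\epsilon$, where
$$\epsilon=\min\Big\{\tfrac13,\ \sqrt{\ln(1/\delta)/(18W)}\Big\}.$$
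Both assumptions hold, and every type has value 0.

Fix a $\delta$-safe rule. Let $T_z$ be the first time at which type $z$ is not covered, and put $T=\min\{T_1,T_K\}$. Before $T$, the adversary plays the coin with mean $-\sigma_t\epsilon$. From $T$ on, it plays any available mixture of types.

Let $\mathbb Q$ be the law under which the mean is $-\sigma_t\epsilon$ at all times. The time $T$ has the same distribution under $\mathbb Q$ as under the adversary. Hence the adversary achieves
$$\mathbb Ey_{t+1}\le-\epsilon+2\epsilon\,\mathbb Q(T\le t).\tag{11}$$

Let $H=\lfloor2W\rfloor$ and $z\in\{1,K\}$. Since $\tau$ is independent of the play, safety gives $\Pr_z(T_z\le H)\le\delta\gamma^{-H}\le16\delta$.

Each one-step likelihood ratio of $\mathbb Q$ against type $z$ has conditional second moment at most $1+4\epsilon^2/(1-\epsilon^2)\le1+\frac92\epsilon^2$. Over $H$ steps the second moment is at most $e^{9\epsilon^2W}\le\delta^{-1/2}$. Cauchy–Schwarz and a union bound give
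$$\mathbb Q(T\le H)\le2\sqrt{16\delta\cdot\delta^{-1/2}}=8\delta^{1/4}\le\tfrac18 .$$

Finally, $\gamma^{H+1}\le e^{-2}$. Multiplying (11) by $\gamma^{t+1}$ and summing,
$$V^{\mathcal U}\le\gamma\epsilon W\big(-1+\tfrac14+2e^{-2}\big)\le-\epsilon W/5 .$$
Since $5\sqrt{18}<22$, the claim follows. ∎
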